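# Sharp Limits of the α-loss Landscape in the Well-Specified Logistic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far landscape guarantees for α-loss can be extended when the labels truly follow a logistic model. Let $r$ be the radius of the parameter ball and let $\beta=1-1/\alpha$. The α-risk is then strictly-locally-quasi-convex for every $\alpha\in[1,\infty)$, and we find the optimal parameter of this property up to a constant factor. Up to polynomial factors in $r$, normalized gradient descent needs $e^{\beta r}$ iterations in the worst case, and random label flips can create spurious local minima exactly when their rate exceeds $e^{-\beta r/\min\{\alpha,2\}}$. In the same sense, $e^{\beta r}$ samples are necessary and, in every dimension, sufficient for all stationary points of the empirical risk to be near-optimal.

## I. Introduction

Convex classification losses are easy to optimize, but noisy labels can ruin their minimizers [1]. The α-loss [2], [3], also known as generalized cross-entropy [4], offers a way out. It equals log-loss at $\alpha=1$ and is bounded for $\alpha>1$, at the price of convexity. Its robustness to label noise is studied in [5], [6].

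In [7], Sypherd *et al.* measure this price through Strict-Local-Quasi-Convexity (SLQC), the condition under which Hazan *et al.* [8] analyze Normalized Gradient Descent (NGD). They perturb the convex case $\alpha=1$. On a ball of radius $r$, their Corollary 2 certifies accuracy $\epsilon$ only when $\alpha-1\le\epsilon/r^2$, and its constants involve an unevaluated infimum of the gradient norm. The journal version [5] refines this perturbation by bootstrapping. Both works infer from these sufficient conditions that optimization gets harder as $\alpha$ grows, but they give no matching lower bounds.

For well-specified models, the closest results concern the square loss with a sigmoid link. Hazan *et al.* [8] prove SLQC with a parameter exponential in the radius. Mei *et al.* [9] and Foster *et al.* [10] pass from the population landscape to the empirical one by uniform convergence of gradients, with dimension-dependent and dimension-free bounds, respectively.

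In this paper, we study α-loss when the posterior is exactly or nearly logistic. Lower bounds in this favorable setting also apply to the general setting of [7]. We make three contributions: (i) we find the optimal SLQC parameter and show that NGD really incurs the resulting cost; (ii) we find the rate of label flips at which SLQC breaks, whose exponent changes form at $\alpha=2$; (iii) we find the sample size at which bad empirical stationary points disappear, which is about the square root of what the argument of [10] would require. For fixed $\alpha>1$ and small fixed $\epsilon$, the worst-case values are as follows, up to polynomial factors in $r$.

| Quantity | Value ($\beta=1-1/\alpha$) | Guarantee | Matching example |
|---|---|---|---|
| SLQC parameter $\kappa$ | $e^{\beta r/2}$ | Theorem 1 | Theorem 2 |
| NGD iterations, best constant learning rate | $e^{\beta r}$ | Theorem 1 | Theorem 2 |
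| Tolerable rate of label flips | $e^{-\beta r/\min\{\alpha,2\}}$ | Theorem 1 | Theorem 4 |
| Sample size | $e^{\beta r}$ | Theorem 5 | Theorem 5 |

Theorem 3 adds that an exponential cost persists when NGD starts at the origin and chooses its learning rates adaptively.

## II. Preliminaries

### A. α-loss and Logistic Distributions

Let $\mathbb B_d(r)$ be the closed Euclidean ball of radius $r$ about the origin. Let $X\in\mathbb B_d(1)$, $Y\in\{-1,1\}$ and $\sigma(z)=1/(1+e^{-z})$. For $\alpha\in[1,\infty)$, put

$$\beta=1-\frac1\alpha,\qquad \gamma=\min\{\alpha,2\},\qquad M=\frac{e^{\beta r}-1}{\beta r},\qquad l^\alpha(z)=\frac{1-\sigma(z)^\beta}{\beta}.$$

At $\alpha=1$ we take the limits $M=1$ and $l^1=-\log\sigma$. The α-risk is $R_\alpha(\theta)=\mathbb E[l^\alpha(Y\langle\theta,X\rangle)]$.

**Definition 1.** For $\delta\in[0,1]$, a distribution is *δ-logistic* if there is $\theta^*$ with $\theta_0:=\alpha\theta^*\in\mathbb B_d(r)$ such that $|\mathbb P[Y=1\mid X]-\sigma(\langle\theta^*,X\rangle)|\le\delta$ almost surely. It is *logistic* if $\delta=0$.

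For a logistic distribution, $\theta_0$ minimizes $R_\alpha$ [5, Theorem 1]. The same rescaling appears in $L_q$-likelihood estimation [11]. Flipping each label independently with probability $\delta$ turns a logistic distribution into a δ-logistic one.

### B. Strict-Local-Quasi-Convexity

We use the definition of [8] in the equivalent form noted in [7, Lemma 1].

**Definition 2.** A function $f$ is $(\epsilon,\kappa,\theta_0)$-SLQC in $\theta$ if $f(\theta)-f(\theta_0)\le\epsilon$, or if $\nabla f(\theta)\ne0$ and
$$\langle\nabla f(\theta),\theta-\theta_0\rangle\ge(\epsilon/\kappa)\|\nabla f(\theta)\|.$$

NGD performs the update $\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t)/\|\nabla f(\theta_t)\|$, followed by projection onto $\mathbb B_d(r)$ unless stated otherwise. Suppose that $f$ is SLQC throughout the ball and $\eta=\epsilon/\kappa$. Then every step taken while $f(\theta_t)>f(\theta_0)+\epsilon$ reduces $\|\theta_t-\theta_0\|^2$ by at least $\eta^2$, so there are at most $4r^2\kappa^2/\epsilon^2$ steps before this level is reached [8, proof of Theorem 4.1].

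We call $\theta\in\mathbb B_d(r)$ *stationary* if $\langle\nabla f(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathbb B_d(r)$. Every local minimum on the ball is stationary.

## III. Landscape Limits in the Logistic Model

Throughout, $r\ge4$ and $\alpha\in[1,A]$ for an arbitrary fixed $A<\infty$. The letters $c$ and $C$ denote small and large positive constants that depend only on $A$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

Define
$$q(z)=\sigma(z/\alpha),\qquad w(z)=\sigma(z)^\beta\sigma(-z)+\sigma(-z)^\beta\sigma(z).$$
The second summand of $w$ is $e^{z/\alpha}$ times the first, so
$$\frac{d}{dz}\,l^\alpha(yz)=w(z)\big(q(z)-\mathbb 1[y=1]\big).\tag{1}$$
We also write $V=q(1-q)$ and
$$\Phi(z,u)=\int_u^z w(t)\big(q(t)-q(u)\big)\,dt,\qquad a(z,u)=w(z)\frac{q(z)-q(u)}{z-u},\qquad g(z,u)=a(z,u)(z-u)^2,$$
with $a$ extended continuously to $z=u$. By (1), $\Phi(z,u)\ge0$ is the conditional excess risk of the score $z$ when the posterior is $q(u)$.

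**Lemma 1.** For all real $z$ and $u$:

(a) $\frac12e^{-\beta|z|}\le w(z)\le\min\{1,2e^{-\beta|z|}\}$, $\;|w'|\le w$, $\;0<a\le\frac14$, and $|\partial_za|\le2a$.

(b) $|q(z)-q(u)|\ge\max\{V(z),V(u)\}\,\dfrac{|z-u|}{\alpha+|z-u|}$.

If moreover $|z|,|u|\le r$ and $\delta\ge0$, then:

(c) $\left|\int_u^zw\right|\le8Mw(z)|z-u|$.

(d) $\delta w(z)|z-u|\le\frac12g(z,u)+16(\alpha+2r)\delta^\gamma$.

*Proof.* By symmetry, assume $z\ge0$.

(a) We have $w(z)=e^{-\beta z}\sigma(z)^{1+\beta}(1+e^{-z/\alpha})$, and the last factor lies in $[1/\sigma(z),2]$. Also $w\le\sigma(-z)+\sigma(z)=1$. Each summand of $w$ has logarithmic derivative in $[-1,1]$. The claims about $a$ follow from $a=w(z)\int_0^1q'(u+t(z-u))\,dt$, since $q'=V/\alpha$ and $|q''|\le q'/\alpha$.

(b) Integrating from either endpoint and using $|q''|\le q'/\alpha$ gives the lower bound $\max\{V(z),V(u)\}(1-e^{-|z-u|/\alpha})$. Now use $1-e^{-t}\ge t/(1+t)$.

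(c) The mean of $e^{-\beta|t|}$ over $[0,z]$ is at most $Me^{-\beta z}$. If $u\ge0$, its mean between $u$ and $z$ is no larger. If $u<0$, that mean is at most twice the mean over $[0,z-u]$, hence at most $2Me^{-\beta z}$. Apply (a).

(d) If $|q(z)-q(u)|\ge2\delta$, the first term suffices. Otherwise, let $v=1-q(z)\le1/2$. Since $e^{-z/\alpha}\le2v$,
$$w(z)\le2(2v)^{\alpha-1}\le4v^{\gamma-1}.$$
By (b) and $|z-u|\le2r$,
$$|z-u|\le4(\alpha+2r)\min\{1,\delta/v\}\le4(\alpha+2r)(\delta/v)^{\gamma-1}.$$
Multiply the two bounds. ∎

Our first result establishes SLQC for every finite $\alpha\ge1$, with explicit constants. As in [8]–[10], we test the gradient against $\theta-\theta_0$. Parts (c) and (d) of the lemma provide the sharp dependence on $\alpha$.

**Theorem 1.** Let $\epsilon>0$, and let the distribution be δ-logistic with
$$\delta^\gamma\le\frac{\epsilon}{1024(\alpha+2r)M}.$$
Then $R_\alpha$ is $(\epsilon,16\sqrt{\epsilon M},\theta_0)$-SLQC in every $\theta\in\mathbb B_d(r)$. Moreover, the risk at every stationary point is within $\epsilon$ of the minimum over the ball.

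*Proof.* Let $h=\epsilon/(64M)$, so that $h\ge16(\alpha+2r)\delta^\gamma\ge\delta^2$. Write $z=\langle\theta,X\rangle$, $z^\circ=\langle\theta_0,X\rangle$ and $G=\mathbb E[g(z,z^\circ)]$. The posterior is within $\delta$ of $q(z^\circ)$. By (1), Lemma 1 and Cauchy–Schwarz,
$$|R_\alpha(\theta)-R_\alpha(\theta_0)|\le\mathbb E\Big[\big(|q(z)-q(z^\circ)|+\delta\big)\Big|\int_{z^\circ}^zw\Big|\Big]\le8M\Big(\frac32G+h\Big),\tag{2}$$
$$\langle\nabla R_\alpha(\theta),\theta-\theta_0\rangle\ge\frac G2-h,\qquad\|\nabla R_\alpha(\theta)\|\le\mathbb E\big[a(z,z^\circ)|z-z^\circ|\big]+\delta\le\frac{\sqrt G}2+\sqrt h.\tag{3}$$

**Case 1:** $G\le4h$. The right side of (2) is then less than $\epsilon$.

**Case 2:** $G>4h$. In (3), the inner product is at least $G/4>0$ and the norm is at most $\sqrt G$. Their ratio is at least $\sqrt h/2=\sqrt{\epsilon/M}/16$, as required.

At a stationary point, (3) forces $G\le2h$, so the right side of (2) is at most $\epsilon/2$. This also applies to a global minimizer, which proves the last claim. ∎

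Thus NGD reaches the level $R_\alpha(\theta_0)+\epsilon$ within $1024r^2M/\epsilon$ steps. We next show that $\kappa$ is optimal up to a constant, and that this iteration count is optimal up to a factor $O(1+\beta r)$. The example places a plateau alongside a valley. NGD spends almost all of each step crossing the valley, so normalization does not help it leave the plateau.

**Theorem 2.** For $0<\epsilon\le c$, there is a logistic distribution with $d=2$ whose α-risk has the unique minimizer $\theta_0$ and satisfies the following.

1. If $R_\alpha$ is $(\epsilon,\kappa,\theta_0)$-SLQC throughout $\mathbb B_2(r)$, then $\kappa\ge c\sqrt{\epsilon M}$.
2. For every $\eta>0$, there is a starting point in $\mathbb B_2(r)$ from which NGD needs at least $\dfrac{c\,r^2M}{(1+\beta r)\epsilon}$ steps to reach excess risk $\epsilon$.

*Proof.* Take $\theta_0=0$. Let $X=e_1$ with probability $m$, and $X=e_2$ otherwise. Then
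$$\nabla R_\alpha(s,y)=\big(m\varphi(s),(1-m)\varphi(y)\big),\qquad\varphi=w\cdot(q-\tfrac12).$$
The function $\varphi$ is odd, with $\varphi(t)\asymp t$ on $(0,1]$ and $\varphi(t)\asymp e^{-\beta t}$ on $[1,\infty)$.

Let $L=r/(1+\beta r)\ge4/5$ and $J=[r-1-L/4,\,r-1]\subset[r/2,r]$. For $s\in J$, we have $\Phi(s,0)\ge c\int_0^se^{-\beta t}dt\ge cL$. Choose $m=C\epsilon/L\le1/2$ so that the excess risk exceeds $\epsilon$ whenever $s\in J$. Since $\beta L\le1$ and $M\asymp e^{\beta r}/(1+\beta r)$,
$$m\varphi(s)\asymp F:=\frac{\epsilon}{rM}\qquad(s\in J).$$

For the first claim, take $\theta=(r-1,y)$ with $y=\sqrt{\epsilon/M}$. Then $\langle\nabla R_\alpha(\theta),\theta\rangle\le Cy^2$ and $\|\nabla R_\alpha(\theta)\|\ge cy$. Definition 2 forces $\epsilon/\kappa\le Cy$.

For the second claim, we distinguish two cases.

**Case 1:** $\eta\ge1$. Start at $(0,\min\{\eta/2,r\})$. NGD alternates forever between this point and its negative, with excess risk at least $\Phi(1/2,0)/2>\epsilon$.

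**Case 2:** $\eta<1$. Start at $(r-1,\eta/2)$, and consider the iterates $(s_t,y_t)$ while $s_t\in J$. Here $s_t$ decreases and $|y_t|\le\eta$, so the projection is inactive. It suffices to prove $s_t-s_{t+1}\le CF$, because crossing $J$ then takes at least $cL/F$ steps. This is immediate if $\omega:=F/\eta$ is bounded below by a constant, so assume that $\omega$ is sufficiently small.

Let $b_t=|y_t|/\eta$, let $\psi_t\in[0,\pi/2]$ be the angle between the gradient and the second axis, and let $k_t=1-\cos\psi_t$. For some constant $\Lambda\ge2$,
$$b_{t+1}=|1-b_t-k_t|,\qquad\frac{\omega}{\Lambda b_t}\le\tan\psi_t\le\frac{\Lambda\omega}{b_t}.$$
Put $b=1/(2\Lambda^2)$. As $\omega$ is small, $b_t\ge b/2$ implies $k_t\le b/2$.

We prove by induction that $1-b_t-k_t\ge b/2$. The induction hypothesis, or $b_1=1/2$, gives $b_t\ge b/2$. If $b_t\le1-b$, the assertion follows from $k_t\le b/2$. Otherwise $t\ge2$ and $b_t=1-b_{t-1}-k_{t-1}$, so $b_{t-1}<b$. Hence $\tan\psi_{t-1}\ge2\Lambda\omega\ge\tan\psi_t$, and
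$$1-b_t-k_t=b_{t-1}+k_{t-1}-k_t\ge b_{t-1}\ge b/2.$$
This completes the induction. Therefore $s_t-s_{t+1}=\eta\sin\psi_t\le2\Lambda F/b$. ∎

Theorem 2 uses an unfavorable starting point and a constant learning rate. In high dimension, neither is needed for an exponential lower bound. In the next example, a frequent feature drags the iterates onto the plateau of a rarer one. A chain of features, modeled on Nesterov's worst-case quadratic [12], then absorbs the steps.

**Theorem 3.** Let $\beta r\ge C\log r$ and $N=\lfloor e^{\beta r/120}\rfloor$. There is a logistic distribution with $d=N+2$ such that unprojected NGD, started at $\theta_1=0$ with any learning rates $\eta_t\in[0,r/8]$, satisfies $R_\alpha(\theta_t)-R_\alpha(\theta_0)\ge c$ for all $t\le N$.

*Proof.* Write $\theta=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^N$. Set $s=r/2$, $k=\beta/4$, $\tau=1/(Nr)$ and $\theta_0=(s,s,1/N,\dots,1/N)$. The features are:

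- $(k,0,0)$, with probability $1/2$;
- $(-1/2,3/4,0)$, with probability $m=c_1\beta\le1/4$, where $c_1$ is a small constant;
- $(0,0,\tau(e_j-e_{j-1}))$ for $1\le j\le N$, with $e_0=0$, sharing the remaining probability equally.

We first bound the gradient from below. Let $z_j$ and $z_j^\circ$ be the scores of the $j$th chain feature under $\theta_t$ and $\theta_0$. Then $z_1^\circ=\tau/N$, the other $z_j^\circ$ vanish, and $|z_j|\le1$ for $t\le N$. With $F_j=w(z_j)(q(z_j)-q(z_j^\circ))$ and $F_{N+1}=0$,
$$\partial_{y_j}R_\alpha=\frac{1/2-m}{N}\,\tau\,(F_j-F_{j+1}).$$
By induction, $\theta_t$ has $y_j=0$ for all $j\ge t$. For $t\le N$, this gives $\sum_j(z_j-z_j^\circ)=-\tau/N$. Hence some $|F_j|$ is at least $c\tau/N^2$, and so some $|F_i-F_{i+1}|$ is at least $c\tau/N^3$. Therefore
$$\|\nabla R_\alpha(\theta_t)\|\ge c\,r^{-2}N^{-6}\qquad(t\le N).\tag{4}$$

Now let $z=-u/2+3v/4$. We have $-\partial_uR_\alpha=P-B/2$ and $-\partial_vR_\alpha=3B/4$, where
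$$P=\tfrac k2\,w(ku)\big(q(ks)-q(ku)\big),\qquad B=m\,w(z)\big(q(s/4)-q(z)\big).$$
In the cone $0\le v\le u/3$, we have $z\le-u/4$ and $0<B\le2me^{-ku}$. If also $u\le3s/4$, then $ks-ku\ge1$, and Lemma 1(a),(b) give $P\ge c\beta e^{-ku}$. Choose $c_1$ so that $P\ge8B$ there. A step from such a point satisfies $0\le\Delta v\le\Delta u/10$.

The iterates thus stay in the cone until $u$ first exceeds $3s/4$. Steps have length at most $s/4$, so at that time $u\le s$ and $v\le s/10$. We claim that $u\ge s/2$ and $0\le v\le s/6$ from then until time $N$. While these bounds hold, the iterate is in the cone. So $u$ can decrease only when $u>3s/4$, and it remains at least $s/2$. Also $v$ is nondecreasing, and by (4) its total increase is at most
$$N\cdot Cr\,e^{-ks/2}\,r^2N^6\le Cr^3e^{-\beta r/240}\le s/15.$$
This proves the claim, so all of $\theta_1,\dots,\theta_N$ lie in the cone.

If $ku\le1$, the first feature contributes excess risk $\Phi(ku,ks)/2\ge c$. Otherwise $z\le-1/\beta$, and the second contributes at least $m(q(s/4)-\frac12)\int_{-1/\beta}^0w\ge c$. ∎

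We now turn to label noise. By (1), flipping labels at rate $\delta$ changes differences of risks on the ball by at most $2r\delta$. Global minimizers therefore remain near-optimal as long as $\delta$ is small compared with $1/r$. The landscape is exponentially more fragile: the condition on $\delta^\gamma$ in Theorem 1 is sharp up to a factor $O(r^3)$.

**Theorem 4.** Let $\beta r\ge C\log r$ and $e^{-r/10}\le\epsilon\le c$. Suppose that $\delta\le c$ and
$$\delta^\gamma\ge Cr^2\epsilon/M.$$
There is a logistic distribution with $d=2$ such that, after each label is flipped independently with probability $\delta$, the α-risk has a local minimum $\hat\theta$ in the interior of $\mathbb B_2(r)$ with $R_\alpha(\hat\theta)>R_\alpha(\theta_0)+\epsilon$. In particular, SLQC with accuracy $\epsilon$ fails for every $\kappa$, both about $\theta_0$ and about any global minimizer.

*Proof.* Let $k=\delta/(1-\delta)$. Flipping replaces a logit $u$ by
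$$\Psi(u)=\log\frac{e^u+k}{1+ke^u},\qquad\text{where}\qquad\Psi'(u)=\frac{1-k^2}{1+k^2+2k\cosh u}.$$
On $[0,\infty)$, the function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $0\le u-\Psi(u)\le ke^u$.

Set $U=1$ if $\alpha\ge2$, and $U=\log(1/k)$ if $\alpha<2$. In both cases,
$$\chi:=ke^U\le1,\qquad D:=e^{-\alpha U}\chi^2\asymp\delta^\gamma.$$
Let $u_1=U$ and $u_2=U+1$. Differentiating $\Psi'$ shows that $-\Psi''\ge c\chi$ on $[u_1,u_2]$. Together with $\Psi(U)\ge U\Psi'(U)$, this gives
$$u_2\Psi(u_1)-u_1\Psi(u_2)\ge U\int_U^{U+1}\big(\Psi'(U)-\Psi'(u)\big)\,du\ge cU\chi.\tag{5}$$

Put $s=r-2$, $\theta_0=(s,0)$ and $\bar\theta=(0,s)$, and define
$$x_0=\frac1s(\alpha,\alpha-s),\qquad x_i=\frac\alpha s\big(u_i,\Psi(u_i)\big)\quad(i=1,2).$$
The hypotheses force $r$ to be large, so these vectors have norm at most one. For $\alpha<2$, this uses $\alpha U\le\log(M/\epsilon)\le\beta r+r/10\le0.6r$.

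Give $x_0$ probability $m=C_1\epsilon$, give each of $x_1,x_2$ probability $\mu=C_2r^2me^{-\beta r}/D$, and put the remaining mass at the origin. The constants $C_1,C_2$ are chosen below. Since $M\le e^{\beta r}$, the hypotheses ensure $m\le1/2$ and $\mu\le1/4$.

The noisy posterior at $x_i$ is $q(\langle\bar\theta,x_i\rangle)$ for $i=1,2$. Up to an additive constant, the noisy risk is therefore $W+T$, where
$$W(\theta)=\mu\sum_{i=1}^2\Phi\big(\langle\theta,x_i\rangle,\langle\bar\theta,x_i\rangle\big),\qquad T(\theta)=m\,\Phi\big(\langle\theta,x_0\rangle,\alpha\Psi(1)\big).$$

Let $\mathcal D$ be the closed unit disc about $\bar\theta$. For $\theta\in\mathcal D\cup\{\theta_0\}$, all scores in $W$ lie within $C$ of $\alpha U$. In that range, $w\asymp e^{-(\alpha-1)U}$ and $q'\asymp e^{-U}$. Hence
$$W(\theta)\asymp\mu e^{-\alpha U}\sum_{i=1}^2\langle\theta-\bar\theta,x_i\rangle^2.$$
The matrix with rows $x_1,x_2$ has norm at most $CU/r$. By (5), its least singular value is at least $c\chi/r$. Also $|\langle\theta_0-\bar\theta,x_i\rangle|\le C\chi$. Thus
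$$W(\bar\theta)=0,\qquad W\ge c\mu D/r^2\ \text{ on }\partial\mathcal D,\qquad W(\theta_0)\le C\mu D.$$

On $\mathcal D$, we have $\langle\theta,x_0\rangle\le-r+C$. So $T\ge cm$ there, and $T$ varies over $\mathcal D$ by at most $Cme^{-\beta r}$. For large $C_2$, the minimum of $W+T$ over $\mathcal D$ is therefore attained at an interior point $\hat\theta$. Finally, $T(\theta_0)\le m\alpha(1-\Psi(1))\le Cm\delta$. Hence, for large $C_1$,
$$R_\alpha(\hat\theta)-R_\alpha(\theta_0)\ge m\big(c-C\delta-CC_2r^2e^{-\beta r}\big)>\epsilon.\qquad∎$$

The proof explains the transition at $\alpha=2$. Features with logit near $U\in[1,\log(1/\delta)]$ create a well of depth about $\delta^2e^{(2-\alpha)U}$. For $\alpha>2$, flips do the most harm near the decision boundary. For $\alpha<2$, they do the most harm where the clean label is nearly deterministic.

We finally consider the empirical α-risk $\hat R_\alpha$ of $n$ independent samples. Let
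$$\mathcal E_n=\sup\big\{R_\alpha(\theta)-R_\alpha(\theta_0):\theta\text{ is stationary for }\hat R_\alpha\text{ on }\mathbb B_d(r)\big\}.$$
For logistic distributions, Lemma 1(c) gives $R_\alpha(\theta)-R_\alpha(\theta_0)\le8M\langle\nabla R_\alpha(\theta),\theta-\theta_0\rangle$. Uniform convergence of gradients, as in [10], then controls $\mathcal E_n$ once $n$ is roughly $M^2$. We halve the exponent by showing that stationary points rarely assign a wrong score of magnitude much above $r/2$. We use four standard tools, in which $\pi_i$ denotes independent uniform signs.

- **Symmetrization and contraction** [13]. The expected supremum of the absolute value of a sum of independent centered processes is at most twice that of the sum weighted by the $\pi_i$. If the pairs $(X_i,f_i)$ are independent, $\|X_i\|\le1$, and $f_i$ is $K$-Lipschitz on $[-2r,2r]$ with $f_i(0)=0$, then the largest deviation of $\frac1n\sum_if_i(\langle h,X_i\rangle)$ from its mean over $\|h\|\le2r$ has expectation at most $CKr/\sqrt n$.
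- **Dual Sudakov inequality** [13, Sec. 3.3]. In the seminorm $\|h\|_X=\max_i|\langle h,X_i\rangle|$, the ball $\mathbb B_d(r)$ has a $t$-net of size at most $\exp(Cr^2\log(2n)/t^2)$.
- **Truncated Dudley inequality** (see [14]). If $\mathcal U\subset\mathbb R^n$ has Euclidean covering numbers $\mathcal N(t)$, then for every $t_0>0$,
$$\mathbb E\sup_{u\in\mathcal U}|\langle\pi,u\rangle|\le\sup_{u\in\mathcal U}\|u\|+Ct_0\sqrt n+C\int_{t_0}^\infty\sqrt{\log\mathcal N(t)}\,dt.$$
- **Matrix Chernoff inequality** [15, Theorem 1.1]. Consider independent positive semi-definite matrices of size at most $n$, each of norm at most $1/t$, whose means have sum $\preceq I$. Their sum has norm above $8$ with probability at most $ne^{-t}$.

**Theorem 5.**

1. For every $d$, every logistic distribution and every $\epsilon\in(0,1)$, if $n\ge(r/\epsilon)^Ce^{\beta r}$, then $\mathbb E[\mathcal E_n]\le\epsilon$.
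2. If $n\le ce^{\beta r}/r$, there is a logistic distribution with $d=1$ such that, with probability at least $c$, $\hat R_\alpha$ has a strict local minimum on $[-r,r]$ with excess α-risk at least $c$.

*Proof.* For the first claim, write $z_i=\langle\theta,X_i\rangle$, $z_i^\circ=\langle\theta_0,X_i\rangle$ and $\xi_i=q(z_i^\circ)-\mathbb 1[Y_i=1]$. Given the features, the $\xi_i$ are independent and centered, with variances $V(z_i^\circ)$. By (1), $\nabla\hat R_\alpha(\theta)=H_\theta(\theta-\theta_0)+\Xi_\theta$, where
$$H_\theta=\frac1n\sum_ia(z_i,z_i^\circ)X_iX_i^T,\qquad\Xi_\theta=\frac1n\sum_i\xi_iw(z_i)X_i.$$
Set $\zeta=\epsilon/(4r)$, $b=\alpha\log(1/\zeta)$ and $\ell=r/2+b+1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,\ell]$ and one on $[\ell+1,\infty)$, with $|\chi'|\le2$. Define
$$k_i=\chi(z_i)\,\mathbb 1[z_i^\circ\le b],\qquad\Gamma_+(\theta)=\frac1n\sum_ik_i.$$
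Define $\Gamma_-$ in the same way from $-z_i$ and $-z_i^\circ$.

**Step 1: Reduction to $\Gamma_\pm$.** We have $\Phi(z,u)\le|q(z)-q(u)||z-u|=g(z,u)/w(z)$. There are three kinds of indices.

- If $|z_i|\le\ell+1$, then $\Phi(z_i,z_i^\circ)\le C\zeta^{-\alpha}e^{\beta r/2}g(z_i,z_i^\circ)$.
- If $z_i$ and $z_i^\circ$ are both above $b$, or both below $-b$, then $\Phi(z_i,z_i^\circ)\le2r\zeta$.
- Every other index is counted with weight one by $\Gamma_+$ or $\Gamma_-$, and has $\Phi(z_i,z_i^\circ)\le2r$.

At a stationary point, $\frac1n\sum_ig(z_i,z_i^\circ)\le|\langle\Xi_\theta,\theta-\theta_0\rangle|$. Contraction with $f_i(t)=\xi_iw(z_i^\circ+t)t$ bounds the expected supremum of the right side by $Cr^2/\sqrt n$. Contraction with $f_i(t)=\Phi(z_i^\circ+t,z_i^\circ)$ lets us replace the excess risk by $\frac1n\sum_i\Phi(z_i,z_i^\circ)$ at expected cost $Cr/\sqrt n$. Therefore
$$\mathbb E[\mathcal E_n]\le\frac\epsilon2+Cr^2\zeta^{-\alpha}\sqrt{\frac{e^{\beta r}}n}+2r\,\mathbb E\sup_{\theta\text{ stationary}}\big(\Gamma_+(\theta)+\Gamma_-(\theta)\big).\tag{6}$$
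By symmetry, it suffices to treat $\Gamma_+$.

**Step 2: Using stationarity.** Let $\lambda=C_3r^2\log(2n)/n$ for a large constant $C_3$. The assumption on $n$ gives $\lambda\le1$. For $\theta\in\mathbb B_d(r)$ and $\mu\in[\lambda,2]$, define
$$S=H_\theta+\mu I,\qquad\bar x=\frac1n\sum_ik_iX_i,\qquad v=S^{-1}\bar x.$$
For fixed $(\theta,\mu)$, none of these depends on the labels.

If $z_i\ge\ell$ and $z_i^\circ\le b$, then $q(z_i)-q(z_i^\circ)\ge q(b+1)-q(b)\ge c\zeta$. Hence $a(z_i,z_i^\circ)\ge B^{-2}$, where $B^2=Cre^{\beta r}/\zeta$. Writing $\|h\|_S^2=h^TSh$, Cauchy–Schwarz gives $|\langle\bar x,h\rangle|\le B\|h\|_S$ for all $h$. Thus
$$\|v\|_S=\|\bar x\|_{S^{-1}}\le B.\tag{7}$$

A stationary point satisfies $\nabla\hat R_\alpha(\theta)=-\nu\theta$ for some $\nu\in[0,1/r]$, because the gradient has norm at most one. Taking $\mu=\nu+\lambda$, we obtain
$$\theta=\theta'+S^{-1}(\lambda\theta-\Xi_\theta),\qquad\theta':=S^{-1}H_\theta\theta_0.$$
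The matrix $S^{-1}H_\theta$ is symmetric with eigenvalues in $[0,1]$, so $\|\theta'-\theta_0/2\|\le r/2$. Whenever $k_i>0$, it follows that $\langle\theta',X_i\rangle\le(b+r)/2\le z_i-1$. Consequently,
$$\Gamma_+(\theta)\le\langle\bar x,\theta-\theta'\rangle=\langle v,\lambda\theta-\Xi_\theta\rangle\le rB\sqrt\lambda+|\langle v,\Xi_\theta\rangle|.\tag{8}$$

**Step 3: A variance bound.** Condition on the features. Let $Q\ge0$ be the least number such that
$$\frac1n\sum_i\xi_i^2w(z_i)^2X_iX_i^T\preceq Q^2(H_\theta+\lambda I)\quad\text{for all }\theta\in\mathbb B_d(r).\tag{9}$$
Always $Q^2\le1/\lambda\le n$. Let $K_\theta$ be the mean of the left side. By Lemma 1(b), $K_\theta\preceq(\alpha+2r)H_\theta$.

Fix a $1$-net of the ball in $\|\cdot\|_X$. At each net point, multiply the summands in (9) on both sides by $(K_\theta+\lambda I)^{-1/2}$, and apply the matrix Chernoff inequality on the span of the features with $t=n\lambda$. For large $C_3$, a union bound shows that, with probability at least $1-1/n$, the left side of (9) is $\preceq8(K_\theta+\lambda I)$ at every net point. Passing to the nearest net point changes each $w(z_i)$ by a factor of at most $e$. So $Q^2\le Cr$ on this event, and hence $\mathbb E[Q^2]\le Cr$.

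**Step 4: Chaining.** By symmetrization, $\mathbb E\sup_{\theta,\mu}|\langle v,\Xi_\theta\rangle|\le2\,\mathbb E\sup_{\theta,\mu}|\langle\pi,u\rangle|$, where
$$u_i=\xi_iw(z_i)\langle v,X_i\rangle/n.$$
By (7) and (9), $\|u\|\le QB/\sqrt n$.

Move $(\theta,\log\mu)$ along a segment at unit speed in the seminorm $\max\{\|\cdot\|_X,|\cdot|\}$, and denote derivatives by dots. Lemma 1(a) gives $-2S\preceq\dot S\preceq2S$. The argument for (7) gives $\|\dot{\bar x}\|_{S^{-1}}\le2B$. Hence $\dot v=S^{-1}(\dot{\bar x}-\dot Sv)$ satisfies $\|\dot v\|_S\le4B$. Using $|w'|\le w$ and (9), we get $\|\dot u\|\le5QB/\sqrt n$.

Thus $u$ is $(5QB/\sqrt n)$-Lipschitz in $(\theta,\log\mu)$. This parameter set has diameter at most $2r+\log(2n)$, and its log-covering number at scale $t$ is at most
$$Cr^2\log(2n)/t^2+\log\big(1+\log(2n)/t\big).$$
Apply Dudley's inequality, truncated at parameter scale $n^{-1/2}$, and then average over the labels using Step 3. This gives
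$$\mathbb E\sup_{\theta,\mu}|\langle v,\Xi_\theta\rangle|\le(r\log n)^CB/\sqrt n.$$
Substituting into (8) and (6),
$$\mathbb E[\mathcal E_n]\le\frac\epsilon2+\Big(\frac{r\log n}\epsilon\Big)^C\sqrt{\frac{e^{\beta r}}n}.$$
This is at most $\epsilon$ when the exponent in the assumption on $n$ is large enough.

For the second claim, let $\theta_0=1$ and let $X$ be uniform on $\{1,\tau\}$, where $\tau=1/(r\sqrt n)$. The variables
$$T_i=\mathbb 1[X_i=\tau]\big(q(-\tau r)-\mathbb 1[Y_i=1]\big)$$
are bounded by one, with mean at least $-1/(4\sqrt n)$ and variance at least $c$. Hence $\sum_iT_i\ge\sqrt n/4$ with probability at least $c$. For $n\ge C$, this follows from the Berry–Esseen theorem. For smaller $n$, use the event that every sample equals $(\tau,-1)$. When $\sum_iT_i\ge\sqrt n/4$,
$$\hat R_\alpha'(-r)\ge\frac{\tau w(\tau r)}{4\sqrt n}-w(r)\ge\frac c{rn}-2e^{-\beta r}>0.$$
So $-r$ is a strict local minimum on $[-r,r]$, and its excess risk is at least $\Phi(-r,1)/2\ge c$. ∎

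Since $\beta\asymp\alpha-1$ on $[1,A]$, Theorems 1, 2, 4 and 5 combine into the following statement.

**Corollary 1.** Fix a sufficiently small $\epsilon>0$, and let $r\to\infty$ with $\alpha=\alpha(r)\in[1,A]$. Consider the worst case over logistic distributions of the SLQC parameter, the NGD iteration count at the best constant learning rate, the reciprocal of the tolerable flip rate, and the sample size beyond which $\mathbb E[\mathcal E_n]\le\epsilon$. Each is bounded by a polynomial in $r$ if and only if
$$\alpha-1=O\!\left(\frac{\log r}{r}\right).$$

## IV. Concluding Remarks

With a logistic posterior, the SLQC guarantee of [7] extends to every finite $\alpha\ge1$, but no analysis can keep its parameter polynomial outside the window of Corollary 1. This gives a precise worst-case form to the suggestion in [7] that the useful range of $\alpha$ is narrow. Theorem 4 also shows that label noise far too small to harm the global minimizer can create a bad local minimum.

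Our lower bounds concern the landscape and direct descent on it, and they do not assert computational hardness. For an exactly logistic distribution, one can minimize the log-loss risk and multiply the result by $\alpha$. We leave open the optimal exponent for NGD started at the origin and the polynomial factors in Theorems 4 and 5.

## References

[1] P. M. Long and R. A. Servedio, "Random classification noise defeats all convex potential boosters," *Machine Learning*, 2010.

[2] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "A tunable measure for information leakage," *ISIT*, 2018.

[3] T. Sypherd, M. Diaz, L. Sankar, and P. Kairouz, "A tunable loss function for binary classification," *ISIT*, 2019.

[4] Z. Zhang and M. Sabuncu, "Generalized cross entropy loss for training deep neural networks with noisy labels," *NeurIPS*, 2018.

[5] T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz, and L. Sankar, "A tunable loss function for robust classification: Calibration, landscape, and generalization," *IEEE Trans. Inf. Theory*, 2022.

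[6] T. Sypherd, N. Stromberg, R. Nock, V. Berisha, and L. Sankar, "Smoothly giving up: Robustness for simple models," *AISTATS*, 2023.

[7] T. Sypherd, M. Diaz, L. Sankar, and G. Dasarathy, "On the α-loss landscape in the logistic model," *ISIT*, 2020. arXiv:2006.12406.

[8] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, "Beyond convexity: Stochastic quasi-convex optimization," *NeurIPS*, 2015.

[9] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, 2018.

[10] D. J. Foster, A. Sekhari, and K. Sridharan, "Uniform convergence of gradients for non-convex learning and optimization," *NeurIPS*, 2018.

[11] D. Ferrari and Y. Yang, "Maximum L$q$-likelihood estimation," *Ann. Statist.*, 2010.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

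[14] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
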